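# Memorization of Hidden Markov Firing Sequences: The Capacity per Connection Grows as Half the Logarithm of the Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected network of $L$ threshold neurons is to replay, without error, a random firing sequence of length $\alpha L$. In this sequence, the neurons fire independently, all according to one stationary hidden Markov source. For memoryless sources, Murer and Loeliger obtained up to one bit per connection, and the classical ceiling is two bits.

We show that sources with memory have no constant ceiling. In the limit $L\to\infty$, the supremum over all such sources of the number of bits per connection is $\frac12\log_2\alpha+O(\log\log\alpha)$ for large $\alpha$. The lower bound comes from an explicit source, designed for the given $\alpha$, which a local multi-pass rule can learn. The upper bound holds for all weights and thresholds, and it halves the bound obtained by counting threshold functions.

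## I. Introduction

This paper asks how many bits per connection a recurrent threshold network can store when it must replay a random firing sequence exactly.

Our starting point is the work of Murer and Loeliger [1], where all firings are i.i.d. Bernoulli($p$). Their single-pass rule stores at least order $1/\ln L$ bits per connection, and their multi-pass rule stores at least the binary entropy $H_{\rm b}(p)\le 1$. For such data, little room is left: Cover's count [2] and Gardner's replica calculation [3] put the ceiling at two bits.

A firing sequence, however, need not be memoryless. We keep the network of [1], its requirement of exact recall, and its independent, identically distributed neurons. We change only the law of each neuron's firing over time.

Correlated patterns have been studied for the perceptron [4] and for the Hopfield model [5]. The closest work is by Clopath, Nadal, and Brunel [6], who found that the number of Markov input–output pairs stored by a perceptron diverges as both correlations tend to one. A replica formula for Gaussian patterns with arbitrary covariance is given in [7]. These results count patterns. Since correlation lowers the entropy of a pattern, they do not decide whether the number of *bits* per connection is bounded. In the other direction, counting threshold functions gives an upper bound of $\log_2\alpha+O(1)$ bits per connection for sequences of length $\alpha L$, cf. [2], [8]. We know of no better earlier bound.

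Our main result is that the optimum over hidden Markov sources is unbounded in $\alpha$ and is asymptotically half of the counting bound. The proof of the upper bound exploits recurrence: the output of a neuron has the same covariance in time as each of its inputs.

Sections II and III define the network, the sources, and the learning rule. Section IV states the two bounds, which are proved in Sections V and VI. Section VII derives the capacity, and Section VIII concludes. Two lemmas are proved in the Appendix.

## II. The Network Model

As in [1], neuron $\ell\in\{1,\dots,L\}$ has a weight vector $w_\ell\in\mathbb R^L$ and a threshold $\theta_\ell$. It maps the current firing vector $a$ to
$$\xi_\ell(a)=\mathbf 1\{\langle a,w_\ell\rangle+\eta_\ell\ge\theta_\ell\},$$
where the disturbance $\eta_\ell$ is zero unless stated otherwise. Self-connections are allowed.

Let $A=(a_{\ell,t})\in\{0,1\}^{L\times N}$ have columns $a_1,\dots,a_N$, and put $a_0:=a_N$. The network *memorizes* $A$ if
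$$\xi_\ell(a_{t-1})=a_{\ell,t}\qquad\text{for all }\ell\text{ and }1\le t\le N.$$
It then cycles through $A$ when started from any column. We call $A$ *memorizable* if some network memorizes it.

Throughout, $N=\lfloor\alpha L\rfloor$, and we call $\alpha$ the *load*. We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Euclidean norm.

## III. Sources and Learning Rule

A *source* is a binary process $X_t=f(Z_t)$, where $Z$ is a stationary, irreducible, aperiodic Markov chain with finitely many states. Let $p:=\Pr[X_t=1]$, let $h$ be the entropy rate in bits, and let $\Sigma_B$ be the covariance matrix of $B$ consecutive symbols.

The rows of $A$ are independent copies of $(X_1,\dots,X_N)$. The source and $\alpha$ stay fixed as $L\to\infty$. The entropy of $A$ divided by $L^2$ then tends to $\alpha h$, which is the number of *bits per connection*. All $L^2$ weights are counted, whether or not they vanish.

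For learning, we use the perceptron rule. It starts from zero, passes cyclically through the data, and updates
$$\Delta w_\ell=\big(a_{\ell,t}-\xi_\ell(a_{t-1})\big)a_{t-1},\qquad \Delta\theta_\ell=\xi_\ell(a_{t-1})-a_{\ell,t}.\tag{1}$$
This rule is local in the sense of [1] if the threshold is regarded as one more weight.

## IV. Main Result

There are absolute constants $c$ and $\alpha_0$ such that the following two theorems hold for every $\alpha\ge\alpha_0$.

**Theorem 1 (Upper Bound).** *For every source with*
$$\alpha h\ge\tfrac12\log\alpha+\log\log\alpha+c,$$
*the probability that $A$ is memorizable tends to zero as $L\to\infty$.*

**Theorem 2 (Construction).** *There is a source with*
$$\alpha h\ge\tfrac12\log\alpha-3\log\log\alpha-c$$
*for which the following holds with probability tending to one as $L\to\infty$. Some network memorizes $A$ under all disturbances $|\eta_\ell|\le\|w_\ell\|/\sqrt\alpha$. Moreover, without disturbances, rule (1) memorizes $A$ after $O_\alpha(L^2)$ nonzero updates per neuron.*

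## V. Proof of Theorem 1

We show that neuron 1 already fails. We round its weights to one of few *descriptions* and bound the probability that a given description fits the data.

Since $h>0$, every $\Sigma_B$ is invertible; otherwise each symbol would be a function of the preceding ones.

Let $x_t:=(a_{i,t}-p)_{i=2}^L$, and let $y_t:=a_{1,t+1}$ for $0\le t<N$. Then $y$ is independent of the vectors $x_t$. If $A$ is memorizable, there are $w\in\mathbb R^{L-1}$ and $\theta_0,\theta_1\in\mathbb R$ with
$$y_t=\mathbf 1\{\langle w,x_t\rangle\ge\theta_{y_{t-1}}\},\qquad 1\le t<N.\tag{2}$$
The two thresholds account for the self-connection.

For $\zeta>0$, call $H:=\{i:|w_i|>\zeta\|w\|\}$ the *head* of $w$ and the other coordinates its *tail*. Such splittings are standard for threshold functions, cf. [10].

**Lemma 1.** *There is $s_0>0$, depending only on the source and $\alpha$, with the following property. For every fixed $\zeta>0$, with probability tending to one, every solution of (2) has $w\ne0$ and a tail of norm at least $s_0\|w\|$.*

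The proof is in Appendix A. We choose $\zeta$ below.

### A. Descriptions

Assume the conclusion of Lemma 1, and scale a solution so that its tail has norm one. Then $\|w\|\le1/s_0$, and we may assume $|\theta_b|\le1+\sqrt L/s_0$ for $b=0,1$. Put
$$\gamma:=\frac1{\ln\alpha},\qquad \varepsilon:=\sqrt{\gamma/\alpha},\qquad g:=\frac{\varepsilon}{\sqrt{L\ln\alpha}}.$$

Round the $w_i$ independently and without bias to neighboring multiples of $g$, obtaining $w'$. By Hoeffding's inequality, $|\langle w'-w,x_t\rangle|>\varepsilon$ has probability at most $2/\alpha^2$ for each $t$. Hence, for some rounding, the set $D$ of such times has size at most $2N/\alpha^2$.

Let $\theta'_b$ be the multiple of $\varepsilon$ nearest to $\theta_b+2\varepsilon(1-2p)$. Since
$$4\varepsilon(y_t-p)-2\varepsilon(1-2p)=2\varepsilon(2y_t-1)$$
and the rounding errors total at most $3\varepsilon/2$, equation (2) implies
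$$y_t=\mathbf 1\{\langle w',x_t\rangle+4\varepsilon(y_t-p)\ge\theta'_{y_{t-1}}\},\qquad t\notin D.\tag{3}$$
For large $L$, the tail of $w'$ has norm in $[\frac12,2]$ and entries of magnitude at most $2\zeta/s_0$.

A *description* consists of $H,w',\theta_0',\theta_1',D$, subject to the above bounds, together with a bit for each $t\in D$. It *fits* if (3) holds and $y$ agrees with these bits on $D$.

Since $|H|\le\zeta^{-2}$, the head and the thresholds have polynomially many choices. The set $D$ and its bits have at most $(e\alpha^2)^{2N/\alpha^2}\le2^L$ choices. The cubes of side $g$ centered at the possible tails are disjoint and lie in a ball of radius 3, so there are at most $(O(1)\sqrt\alpha\ln\alpha)^L$ tails. For large $L$, the logarithm of the number of descriptions is therefore at most
$$L\big(\tfrac12\log\alpha+\log\log\alpha+O(1)\big),\tag{4}$$
with an absolute implied constant.

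### B. The Probability That a Description Fits

Choose $m\ge1$ such that all transition probabilities of $Z$ over $m$ or more steps lie between $0.9$ and $1.1$ times the stationary probabilities. Fix an integer $B\ge2(2m+1)\alpha$. Define cut times and blocks by
$$b_j:=1+j(B+2m),\qquad I_j:=[\,b_{j-1}+m,\ b_{j-1}+m+B),$$
where the blocks are numbered $j=1,\dots,J:=\lfloor(N-1)/(B+2m)\rfloor$.

Fix a description. Condition on the head rows and on the hidden states of the tail rows at the cut times. The restrictions of the tail rows to the blocks are then independent. Each has a law that is pointwise at least $0.9^2/1.1>\frac12$ times its stationary law, and hence has covariance at least $\Sigma_B/2$. The vectors
$$F_j:=(\langle w',x_t\rangle)_{t\in I_j}$$
are thus independent, with covariances $C_j\succeq\Sigma_B/8$.

Let $G_j$ be Gaussian with the mean and covariance of $F_j$. We use Bentkus' theorem [11]: if independent centered vectors $V_i\in\mathbb R^B$ have a sum with invertible covariance $C$, then the probabilities of any convex set under this sum and under $\mathcal N(0,C)$ differ by at most $O(B^{1/4})\sum_i\mathrm E\|C^{-1/2}V_i\|^3$. The tail satisfies $\sum_i|w_i'|^3\le8\zeta/s_0$. We can therefore fix $\zeta$, independently of $L$ and of the description, so that the laws of $F_j$ and $G_j$ differ by at most $2^{-B}$ on convex sets.

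Let $u$ be a binary word indexed by $I_j$ and the time preceding it. Define the convex set
$$O_j(u):=\big\{v\in\mathbb R^{I_j}:\ u_t=\mathbf 1\{v_t\ge\theta'_{u_{t-1}}\}\text{ for all }t\in I_j\setminus D\big\},$$
but set $O_j(u):=\emptyset$ if $u$ contradicts the bits listed on $I_j\cap D$. A point of $O_j(u)$ and the first letter of $u$ together determine $u$. Hence
$$Q_j(u):=\Pr[G_j\in O_j(u)]+2^{-B}\quad\text{satisfies}\quad\sum_uQ_j(u)\le4.\tag{5}$$

For a fixed shift $v$, Hölder's inequality applied to the Gaussian likelihood ratio gives
$$\Pr[G_j+v\in O]\le\Pr[G_j\in O]^{1-\gamma}\exp\!\big(v^{\mathsf T}C_j^{-1}v/(2\gamma)\big).$$
Write $\tilde u:=(u_t-p)_{t\in I_j}$ and $\mathcal E(u):=\tilde u^{\mathsf T}\Sigma_B^{-1}\tilde u$. Taking $v=4\varepsilon\tilde u$, we obtain
$$\Pr[F_j+4\varepsilon\tilde u\in O_j(u)]\le2\,Q_j(u)^{1-\gamma}e^{64\mathcal E(u)/\alpha}.\tag{6}$$

Let $y^{(j)}$ be the word of $y$ for block $j$. *Because $y$ has the same covariance as the input rows*, $\mathrm E[\mathcal E(y^{(j)})]=B$. Let $P$ be the law of $y$, and call $y$ *typical* if
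$$\sum_j\mathcal E(y^{(j)})\le2N\qquad\text{and}\qquad P(y)\le2^{L-Nh}.$$
By the ergodic theorem and the Shannon–McMillan theorem, $y$ is typical with probability tending to one.

Put $Q(y):=\prod_jQ_j(y^{(j)})$. By (5) and the choice of $B$,
$$\sum_yQ(y)\le4^J2^{N-J(B+1)}\le2^L$$
for large $L$. By (6) and Jensen's inequality, the probability that $y$ is typical and the description fits is at most
$$2^Je^{128L}\sum_{y\text{ typical}}P(y)Q(y)^{1-\gamma}\le2^Le^{128L}\,2^{(1-\gamma)(2L-Nh)}.\tag{7}$$
This bound does not depend on the conditioning.

By (4) and (7), the union bound over descriptions tends to zero once $(1-\gamma)\alpha h$ exceeds $\frac12\log\alpha+\log\log\alpha$ by a sufficiently large absolute constant. Since $\gamma\log\alpha=O(1)$, the theorem follows. ∎

## VI. Proof of Theorem 2

### A. A Gaussian Criterion

Fix $\kappa>0$, and let $G$ be the centered stationary Gaussian process with the covariance of the source. The *cost* of a sign sequence $s\in\{\pm1\}^N$ is
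$$\delta(s):=\mathrm E\min\big\{v^{\mathsf T}\Sigma_N^{-1}v:\ s_t(G_t+v_t-1)\ge3\kappa\text{ for }1\le t\le N\big\}.$$
This is the functional of [7], with a threshold added. The next lemma turns it into a rigorous sufficient condition for binary inputs.

**Lemma 2.** *Let $X_t$ be a fixed function of a finite sliding window of i.i.d. symbols from a finite alphabet, and let the eigenvalues of $\Sigma_N$ be bounded away from zero uniformly in $N$. Fix $\alpha,\kappa>0$ and $0<\beta<1$. Let $x_1,\dots,x_N$ be the centered columns of $L-1$ independent rows. If $\delta(s)\le(1-\beta)L$, then with probability $1-o(1/L)$, uniformly in $s$, there is $w$ with*
$$\|w\|\le2\qquad\text{and}\qquad s_t(\langle w,x_t\rangle-1)\ge\kappa/2\quad\text{for all }t.$$

The proof is in Appendix B. It remains to find a source whose entropy is much larger than its cost.

### B. The Source

Let $K$ be a large integer, and put
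$$\Lambda:=\ln K,\qquad n:=K^6,\qquad T:=Kn,\qquad q:=\Lambda^{-3},\qquad\rho:=\lfloor\sqrt K/\Lambda^3\rfloor.$$
In the rest of this section, implied constants are absolute.

Each time is a *candidate* independently with probability $1/T$. A candidate is a *start* if there is no other candidate within distance $3T$. Starts have density
$$\nu=T^{-1}(1-1/T)^{6T}=\Theta(1/T).$$

A start $t_0$ opens an *episode* of $K$ periods, each of length $n$. Write $(k,i)$ for the time $t_0+(k-1)n+i$, where $k$ is the period and $0\le i<n$ is the phase. Within the episode,
$$X_{(k,i)}:=\mathbf 1\{k\le U_i\},\qquad1\le k\le K.$$
Outside episodes, $X_t:=0$. Each episode independently has one of three types.

| Type | Probability | Durations $U_0,\dots,U_{n-1}$ |
|---|---|---|
| burst | $1/2$ | i.i.d., uniform on $\{1,\dots,\rho\}$ |
| rhythm | $q$ | i.i.d., uniform on $\{0,K\}$ |
| run | $1/2-q$ | all equal to one fair bit |

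Attaching an independent type and durations to every time shows that $X$ is a finite-window function of i.i.d. symbols. In particular, it is a source.

Bursts carry the information. Rhythms in the other rows allow a neuron to synthesize $n$-periodic signals, and runs allow it to synthesize slow ramps. A periodic signal plus a falling ramp crosses the threshold in a freely chosen period at each phase. One degree of freedom thus stores $\log\rho$ bits.

Given the starts and types, the durations of a burst can be read from $X$. Therefore
$$h\ge\mu\log\rho,\qquad\text{where}\quad\mu:=\frac{\nu n}2=\frac{e^{-6}}{2K}\big(1+O(1/K)\big).\tag{8}$$

### C. The Covariance

Put $\sigma^2:=\nu qT/4=\Theta(\Lambda^{-3})$. Let the *comb* $c_u$ be the indicator of $\{u,u+n,\dots,u+(K-1)n\}$, and let the *box* $b_u$ be the indicator of $[u,u+n)$. For finitely supported $z$,
$$\operatorname{Var}\langle z,X\rangle\ge\frac{\sigma^2}K\sum_u\langle z,c_u\rangle^2+\frac\nu{16}\sum_u\langle z,b_u\rangle^2+\frac{\nu n}{16}\|z\|^2.\tag{9}$$
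Indeed, the variance is at least the expected conditional variance given the starts and types. Rhythms and runs give the first two terms. For phase $i$ of a burst, let $S_k:=\sum_{j=1}^kz_{(j,i)}$. Then
$$\operatorname{Var}S_{U_i}\ge\frac1{4\rho}\sum_{k=2}^\rho(S_k-S_{k-1})^2=\frac1{4\rho}\sum_{k=2}^\rho z_{(k,i)}^2.$$
Summing over starts and phases gives the third term.

Now let $v$ be the restriction to $[1,N]$ of $\sum_u\varphi_uc_u+\sum_u\chi_ub_u+r$. By (9) and the Cauchy–Schwarz inequality,
$$v^{\mathsf T}\Sigma_N^{-1}v\le\frac K{\sigma^2}\sum_u\varphi_u^2+O(T)\sum_u\chi_u^2+O(K)\|r\|^2.\tag{10}$$

We also need upper bounds on variances. We have $p\le\nu n(\rho+qK)=O(\sigma^2)$. Also, $\Pr[X_{t+n}\ne X_t]\le2\nu n$, since an episode changes each phase at most twice. Thus
$$\operatorname{Var}G_t=O(\sigma^2),\qquad\operatorname{Var}(G_{t+jn}-G_t)=O(|j|/K).\tag{11}$$

Finally, fix any time $t_0$, and let a bar denote the average over $[t_0,t_0+n)$. For $t\in I:=[t_0,t_0+\rho n)$,
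$$\operatorname{Var}(G_t-\bar G)=\mathrm E(X_t-\bar X)^2\le\sigma^2+O(\rho/K).\tag{12}$$
To see this, note that $I$ lies inside a rhythm with probability at most $\nu qT$, in which case the conditional expectation is at most $1/4$. Otherwise, $X$ vanishes on $I$ unless $I$ meets the first $\rho$ periods or the last time of an episode. That event has probability $O(\nu\rho n)=O(\rho/K)$.

### D. The Cost of a Row

Put $\Delta:=\Lambda/\sqrt K$ and $\kappa:=\Delta/12$. Fix a realization $y$ of the source, with its episodes, and let $s_t=2y_t-1$. We construct a feasible shift $v$. All expectations are over $G$.

For each episode of $y$, we add a *gate* $g_k$ to all times in period $k$. We also add, for each phase $i$, an amplitude $f_i$ times a *profile* made of combs. Gates and amplitudes not listed below are zero.

*Burst.* Let $\bar G$ be the average of $G$ over the first period. Put
$$g_k:=1-\bar G-\Delta(k-\tfrac12)\quad(1\le k\le\rho),\qquad f_i:=\bar G-G_{(U_i,i)}+\Delta U_i.$$
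The profile is the average of the $K-\rho+1$ combs that contain $(1,i),\dots,(\rho,i)$. For $1\le k\le\rho$, the value of $G+v-1$ at $(k,i)$ is then
$$G_{(k,i)}-G_{(U_i,i)}+\Delta(U_i-k+\tfrac12).\tag{13}$$
By (12), $\mathrm Ef_i^2\le\sigma^2+O(\rho/K)+\Delta^2\rho^2=\sigma^2(1+O(1/\Lambda))$. The expected comb cost in (10) is therefore at most $1+O(1/\Lambda)$ per phase.

*Rhythm.* Put $g_k:=1$ for $1\le k\le K$, and $f_i:=\pm\Lambda\sigma$, with the plus sign if $U_i=K$. The profile is $1/K$ times the sum of the $2K-1$ combs that meet $\{(1,i),\dots,(K,i)\}$. At these times, $G+v-1=G+f_i$. The comb cost is at most $2\Lambda^2$ per phase.

*Run.* Put $g_1:=2U_0$.

All profiles take values in $[0,1]$ and are supported in $(t_0-T,t_0+2T)$. Different episodes therefore do not interact.

At each time, the required margin $3\kappa=\Delta/4$ fails with probability $e^{-\Omega(\Lambda^2)}$:

- In (13), put $j:=|k-U_i|$. The last term has the correct sign and magnitude at least $\Delta\max(1,j)/2$. The Gaussian difference has variance $O(j/K)$.
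- In a rhythm, failure requires $|G_t|\ge\Lambda\sigma/2$.
- At any other time, failure requires $|G_t|>1/4$ or $|f_i|>1/4$ for the one amplitude, if any, that acts there. These variables are Gaussian or constant, with mean $O(\Lambda^{-1/2})$ and variance $O(\Lambda^{-3})$.

Sharp gates would be too expensive in (10), so we smooth them. We replace each gate $g_kb_u$ by $g_kK^{-3}\sum_{j=0}^{K^3-1}b_{u+j}$. The expected box cost is then $O(TK/K^3)=O(n/K)$ per episode. The smoothing alters $v$ at no more than $(K+1)K^3$ times per episode.

Finally, let $r_t$ be the smallest correction that restores the margin at time $t$. The uncorrected values have bounded fourth moments. Hence $\mathrm Er_t^2=O(1)$ at the altered times and, by Cauchy–Schwarz, $\mathrm Er_t^2=O(K^{-3})$ elsewhere. In (10), these corrections cost $O(K^5)=O(n/K)$ per episode, plus $O(K^{-2})$ per time step.

By the bounded differences inequality, the numbers of episodes of each type are within a factor $1+1/K$ of their means, except with probability exponentially small in $L$. In that case, for large $L$,
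$$\delta(s)\le N\nu n\big(\tfrac12+O(1/\Lambda)+2q\Lambda^2\big)+O(N/K^2)=N\mu\big(1+O(1/\Lambda)\big).\tag{14}$$

### E. Completion of the Proof

For neuron $\ell$, let $s_t:=2a_{\ell,t+1}-1$, with $a_{\ell,N+1}:=a_{\ell,1}$. This sequence is independent of the other rows. Apart from $s_N$, it comes from a stretch of the source. Correcting time $N$ through $r_N$ adds only $O(K)$ to the cost, so (14) applies.

Choose
$$K:=\big\lceil\tfrac12e^{-6}\alpha\,(1+C/\ln\alpha)\big\rceil$$
with a sufficiently large absolute constant $C$. For large $\alpha$, the bound (14) is then at most $(1-\beta)L$ for some $\beta>0$, while $\alpha\mu\ge1-O(1/\Lambda)$. By (8),
$$\alpha h\ge(1-O(1/\Lambda))\log\rho\ge\tfrac12\log\alpha-3\log\log\alpha-O(1).$$

Apply Lemma 2 to each neuron and take a union bound. Give each neuron the resulting weights $w$, self-weight zero, and threshold $1+p\sum_iw_i$. Its margin is at least $\Delta/24>2/\sqrt\alpha\ge\|w\|/\sqrt\alpha$, which proves the claim about disturbances.

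By Novikoff's theorem [9], the perceptron rule makes at most $(RW/\kappa')^2$ updates if the inputs have norm at most $R$ and some separator of norm $W$ has margin $\kappa'$. Including the threshold coordinate, we have $R^2\le L+1$, $W^2=O(L)$, and $\kappa'=\Delta/24$. ∎

## VII. Memorization Capacity

### A. Capacity per Connection

Let $C(\alpha)$ be the supremum of $\alpha h$ over the sources for which $A$ is memorizable with probability tending to one. Theorems 1 and 2 give
$$C(\alpha)=\tfrac12\log\alpha+O(\log\log\alpha)\qquad[\text{bits per connection}].$$
In terms of the entropy rate, a source can be memorized only up to length
$$N=\big(\tfrac12+o(1)\big)\frac{\log(1/h)}{h}\,L\qquad(h\to0),$$
and the sources of Section VI attain this length.

### B. Comparison with the Counting Bound

Given the other rows, neuron 1 sees at most $2N$ possible input vectors. Threshold functions induce at most $(2eN/(L+1))^{L+1}$ labelings of them [2], and a labeling together with the first bit determines the row. This gives $C(\alpha)\le\log\alpha+O(1)$. By Theorem 1, independent neurons with a common hidden Markov law can use asymptotically only half of these bits.

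## VIII. Conclusion

Memory in the firing process raises the multi-pass capacity of the network in [1] beyond every constant, even though the neurons remain independent and identically distributed. Over hidden Markov sources, the optimum grows as half the logarithm of the load. The result is asymptotic: our source is designed for the purpose, and $\alpha_0$ is very large. The second-order term remains open, as does the capacity of single-pass learning for sources with memory.

## Appendix

Here, constants may depend on the source and on $\alpha,\beta,\kappa$, but not on $L$.

### A. Proof of Lemma 1

For any centered function $\phi$ of a stationary, irreducible, aperiodic finite chain, there is $\Gamma$ such that
$$\mathrm E\exp\Big(\sum_tu_t\phi(Z_t)\Big)\le e^{\Gamma\|u\|^2}\qquad\text{for all }u.\tag{15}$$
Indeed, the $j$-th Doob martingale increment of the sum is $O(\sum_{t\ge j}\vartheta^{t-j}|u_t|)$ for some $\vartheta<1$. Hoeffding's lemma and Young's convolution inequality then give (15).

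Two facts follow, each holding with probability tending to one.

1. For all $v$, we have $\sum_t\langle v,x_t\rangle^2\le\Gamma'N\|v\|^2$. This follows by applying (15) to the independent rows and taking a union bound over $\frac14$-nets of the two unit spheres.
2. Uniformly over all sets $H$ of at most $\zeta^{-2}$ input rows, the empirical law of $(y_{t-1},y_t,(x_{i,t})_{i\in H})$ is within $o(1)$ of its true law. This follows by applying (15) to the product chain and taking a union bound over polynomially many sets.

Since $h>0$, there is a bit $b$ for which both words $b0$ and $b1$ have positive probability. By fact 2, both occur in $y$, so $w\ne0$. Normalize $\|w\|=1$, and suppose that the tail has norm at most $\frac12$.

Under the true law, the head sum $Y=\sum_{i\in H}w_ix_i$ has mean zero, variance at least $\frac34p(1-p)$, and fourth moment at most 3. Thus $\mathrm EY_+=\mathrm EY_-$ is bounded below. By the Paley–Zygmund inequality, both $Y\ge c_1$ and $Y\le-c_1$ have probability at least $c_1$, where $c_1>0$ depends only on $p$.

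If $\theta_b\ge0$, consider the times with $(y_{t-1},y_t)=(b,1)$ and head sum at most $-c_1$. If $\theta_b<0$, consider those with $(y_{t-1},y_t)=(b,0)$ and head sum at least $c_1$. By fact 2, there are at least $c_2N$ such times, with $c_2>0$ independent of $\zeta$. At each of them, (2) forces the tail sum to have magnitude at least $c_1$. By fact 1, the squared norm of the tail is at least $c_1^2c_2/\Gamma'$. ∎

### B. Proof of Lemma 2

Steps 1–3 adapt the comparison, interpolation, and leave-one-out methods of the universality literature [12]–[15], and yield an approximate solution. Step 4 makes it exact. It uses inputs held in reserve, as in [16], and the small-ball method [17].

In Steps 1–3, $x_t$ denotes only the first $M:=\lfloor(1-\beta/2)L\rfloor$ coordinates. Put
$$\omega:=\frac{\ln L}{\sqrt L},\qquad\mathcal W:=\{w\in\mathbb R^M:\|w\|\le1,\ \|w\|_\infty\le\omega\}.$$
Choose $m$ so that entries of a row at distance greater than $m$ depend on disjoint sets of symbols.

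**Step 1: Gaussian rows.** We use Gordon's inequality in the following form [12]. Let $\mathbf G,g,g'$ have independent standard Gaussian entries, let $u$ and $w$ range over compact sets, and let $\phi$ be continuous. Then, for every real $a$,
$$\Pr\Big[\min_u\max_w\{u^{\mathsf T}\mathbf Gw+\phi(u)\}<a\Big]\le2\Pr\Big[\min_u\max_w\{\|w\|\langle g,u\rangle+\|u\|\langle g',w\rangle+\phi(u)\}\le a\Big].$$
Take $w\in\mathcal W$, $u=\Sigma_N^{1/2}(s_t\pi_t)_t$ with $\pi$ a probability vector, and $\phi(u)=-\sum_ts_t\pi_t$.

Let $v$ be the optimal shift in the definition of $\delta(s)$ for $G=\Sigma_N^{1/2}g$. The quantity $\|\Sigma_N^{-1/2}v\|$ is the distance from $g$ to a fixed set. It is therefore 1-Lipschitz, and its mean is at most $\sqrt{(1-\beta)L}$. With probability $1-O(L^{-2})$, it is at most $\|g'\|$, and also $g'/\|g'\|\in\mathcal W$.

On this event, the choice $w=g'/\|g'\|$ and Cauchy–Schwarz show that the min–max on the right is at least
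$$\min_\pi\sum_t\pi_ts_t(G_t+v_t-1)\ge3\kappa.$$
Now take $a=2\kappa$ and apply the minimax theorem. For Gaussian rows with covariance $\Sigma_N$, with probability $1-O(L^{-2})$, some $w\in\mathcal W$ has all margins at least $2\kappa$.

**Step 2: Binary rows.** Let $\psi$ be the convolution of $z\mapsto(3\kappa/2-z)_+$ with a smooth symmetric probability density supported in $[-\kappa/2,\kappa/2]$. Then $\psi$ is convex and 1-Lipschitz, has bounded higher derivatives, vanishes for $z\ge2\kappa$, and dominates $(\kappa-z)_+$. Put
$$R(w):=\sum_t\psi\big(s_t(\langle w,x_t\rangle-1)\big),\qquad V:=\min_{\mathcal W}R.$$
Since $V\le R(0)=O(L)$, Step 1 gives $\mathrm EV=o(1)$ for Gaussian rows.

With $b:=L^{1/8}$, define
$$\Phi:=-b^{-1}\ln\sum_{w\in\mathcal W\cap L^{-2}\mathbb Z^M}e^{-bR(w)}.$$
The sum has $e^{O(L\ln L)}$ terms, and rounding toward zero preserves $\mathcal W$. Hence $\mathrm E|\Phi-V|=O(L^{7/8}\ln L)$ for both kinds of rows. All third partial derivatives of $\Phi$ in the matrix entries are $O(b^2\omega^3)$.

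Let $Y:=\sqrt u\,X^{\rm bin}+\sqrt{1-u}\,X^{\rm Gauss}$, $0\le u\le 1$, interpolate between independent centered matrices of the two kinds. Then
$$\frac{d}{du}\mathrm E\Phi(Y)=\sum_e\mathrm E[\dot Y_e\,\partial_e\Phi(Y)],$$
where $e$ runs over the entries. Let $Y^e$ be $Y$ with the entries within distance $m$ of $e$, in its row, set to zero. Define $Y^{e,e'}$ likewise for two entries. Taylor's formula gives
$$\partial_e\Phi(Y)=\partial_e\Phi(Y^e)+\sum_{e':\,|e'-e|\le m}Y_{e'}\,\partial_e\partial_{e'}\Phi(Y^{e,e'})+O(b^2\omega^3)\sum_{e':\,|e'-e|\le2m}Y_{e'}^2.$$
After multiplication by $\dot Y_e$, the first two terms have mean zero. This follows from independence and from $\mathrm E\dot Y_e=\mathrm E[\dot Y_eY_{e'}]=0$. The last term contributes $O(b^2\omega^3)(u^{-1/2}+(1-u)^{-1/2})$.

Integrating over $u$, the two values of $\mathrm E\Phi$ differ by $O(L^2b^2\omega^3)=O(L^{3/4}\ln^3L)$. Thus $\mathrm EV=O(L^{7/8}\ln L)$ for binary rows.

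Each of the $O(L^2)$ underlying i.i.d. symbols affects $V$ by $O(\omega)$. By the bounded differences inequality, $V\le L^{0.9}$ with probability $1-o(1/L)$.

**Step 3: The deficits have small Euclidean norm.** Let $w_\lambda$ minimize $R(w)+\lambda\|w\|^2$ on $\mathcal W$, with minimum value $V_\lambda$. Evaluating the objective for $2\lambda$ at $w_\lambda$ gives $V_{2\lambda}\le2V_\lambda-R(w_\lambda)$, that is,
$$\frac{R(w_\lambda)}{2\lambda}\le\frac{V_\lambda}\lambda-\frac{V_{2\lambda}}{2\lambda}.$$
Sum this over $\lambda=2^jL^{0.9}\le L^{0.95}$, $j\ge0$. The right side telescopes to at most 2 when $V\le L^{0.9}$. So one of these $\lambda$ has $R(w_\lambda)=O(\lambda/\ln L)$.

Let $w_\lambda^{(t)}$ be the minimizer after deleting from $R$ the terms at times within distance $m$ of $t$. It is independent of $x_t$. By Hoeffding's inequality, with probability $1-o(1/L)$, we have $|\langle w_\lambda^{(t)},x_t\rangle|\le\ln L$ for all $t$ and all the above $\lambda$.

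The deleted terms are $O(\sqrt L)$-Lipschitz in $w$, so strong convexity gives $\|w_\lambda-w_\lambda^{(t)}\|=O(\sqrt L/\lambda)$. Hence $|\langle w_\lambda,x_t\rangle|=O(L/\lambda)$. For the chosen $\lambda$, the deficits $d_t:=\big(\kappa-s_t(\langle w_\lambda,x_t\rangle-1)\big)_+$ therefore satisfy
$$\|d\|^2\le\|d\|_\infty R(w_\lambda)=O(L/\ln L).\tag{16}$$

**Step 4: Repair.** Let $r_1,\dots,r_{M'}$ be the remaining $M'=\Theta(L)$ centered rows, with columns $x'_t$. We claim that there are constants $c_3,C_3>0$ such that, with probability $1-e^{-\Omega(L)}$,
$$\Big\|\sum_tz_tx_t'\Big\|\ge c_3\sqrt L\,\|z\|-C_3\|z\|_1\qquad\text{for all }z\in\mathbb R^N.\tag{17}$$

Let $\phi(u):=\min(|u|,1)$ and $\mathcal Z:=\{z:\|z\|=1,\ \|z\|_1\le\epsilon\sqrt L\}$. For unit $z$, the variance of $\langle r_i,z\rangle$ is bounded below by assumption, and its fourth moment is bounded above by (15). Hence $\mathrm E\phi(\langle r_i,z\rangle)\ge c_4>0$. Put
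$$S:=\sup_{z\in\mathcal Z}\sum_i\big(\mathrm E\phi(\langle r_i,z\rangle)-\phi(\langle r_i,z\rangle)\big).$$

Let $\bar r:=M'^{-1/2}\sum_i\pm r_i$, with independent uniform signs, so that $\mathrm E\bar r_t^4\le3$. For every $\tau>0$,
$$\langle\bar r,z\rangle\le\tau\|z\|_1+\big\|(|\bar r|-\tau)_+\big\|\,\|z\|.$$
Symmetrization and contraction thus give
$$\mathrm ES\le2\sqrt{M'}\big(\tau\epsilon\sqrt L+\sqrt{3N}/\tau\big)\le c_4M'/4,$$
if we choose first $\tau$ large and then $\epsilon$ small. Each row affects $S$ by at most 1, so $S\le c_4M'/2$ with probability $1-e^{-\Omega(L)}$.

On this event, $\sum_i|\langle r_i,z\rangle|\ge c_4M'/2$ for all $z\in\mathcal Z$. By Cauchy–Schwarz, the left side of (17) is then at least $c_3\sqrt L$ on $\mathcal Z$. With $C_3:=c_3/\epsilon$, the right side of (17) is negative for all other unit vectors. This proves (17).

Put $\varrho:=\min(1,\kappa/(2C_3))$. By the minimax theorem, (16), and (17), for large $L$,
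$$\max_{\|w'\|\le\varrho}\min_t\big(s_t\langle w',x_t'\rangle-d_t\big)=\min_\pi\Big(\varrho\Big\|\sum_t\pi_ts_tx_t'\Big\|-\langle\pi,d\rangle\Big)\ge-\varrho C_3\ge-\frac\kappa2,$$
where $\pi$ ranges over probability vectors. For a maximizer $w'$, the vector $(w_\lambda,w')$ has norm at most 2 and all margins at least $\kappa/2$. ∎
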